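# How Long Must a Shortlist Be? Eliciting a Preferred Action without Risking Every Action

Claude

*Autonomous unpublished manuscript*

A decision maker pays a single risk-neutral expert, using real-valued scores, and wants to take her preferred action with probability close to one. Earlier work gives her two options. She can randomize over all actions, or, if her preferences are convexible, over none. We ask how many actions she really has to put at risk, and show that with $n$ actions the answer is $\min(n,\kappa)$ for a number $\kappa$ that depends only on her preferences. For continuous *tame* preferences over lotteries on $m$ outcomes, which include all continuous semialgebraic ones, either $\kappa\le m$ or $\kappa=\infty$. We characterize the two cases and show that the bound $m$ is attained. We also show that a quantile has $\kappa=m-1$, while a nondegenerate ratio of expected benefit to expected cost has $\kappa=\infty$.

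Additional Key Words and Phrases: Decision making, information elicitation, scoring rules, right-action rules, non-expected utility

## 1. INTRODUCTION

Advice about an action can only be checked if the action might be taken. A company that asks where to put a factory may accept a small chance of building on its second or third choice to keep its consultant honest. But must it accept a chance of building on every one of a thousand candidate sites?

Chen, Kash, Ruberry and Shnayder [2012] describe two extremes. If the decision maker gives every action positive probability, she can elicit an accurate prediction for each one and act on any preferences she likes. If her preferences are *convexible*, meaning that some convex function respects them, she can ask for one recommendation and follow it.

Some familiar preferences fall between these extremes. Figure 1 shows a company that wants the best median result. A single recommendation cannot always deliver this, but a *shortlist* of two sites can, however many sites there are.

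| | Loss | Break even | Profit | Median |
|---|---|---|---|---|
| Ashford | 0.10 | 0.50 | 0.40 | Break even |
| Belmont | 0.45 | 0 | 0.55 | Profit |
| Clayton | 0.70 | 0.10 | 0.20 | Loss |

*Fig. 1. The company asks for the site least likely to lose money (Ashford) and the site most likely to profit (Belmont), along with those two probabilities. One of the two sites has the best median, and the probabilities reveal which. The company gives the other a small chance of being chosen so that both answers can be scored. Clayton is never at risk.*

We study the length of the shortest list that serves a given decision maker. Our main result, Theorem 3.7, concerns continuous preferences satisfying a tameness condition that covers algebraic, exponential and logarithmic formulas. If such a decision maker can always leave even one action off her list, then she never needs to list more actions than there are outcomes. Whether she can is decided by a test applied to one lottery at a time.

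Section 3 introduces shortlists and states this result. Section 4 proves that the test is necessary, and Section 5 constructs short lists when it is passed. Section 6 treats ratios and quantiles and shows that the bound is tight.

## 2. BACKGROUND AND RELATED WORK

Othman and Sandholm [2010] formalized the scoring of an expert whose predictions determine the action taken. Chen and Kash [2011] and Chen et al. [2012] allowed randomized decisions, dividing scores by the probability of the chosen action. We use this device, along with the standard view of an expected score as a maximum of affine functions (see Frongillo and Kash [2021a]). Our starting point is the following pair of results.

THEOREM 2.1 (CHEN ET AL. [2012]). *If an expert's unique best report is always its true prediction for every action, then the reports at which some action gets probability zero form a nowhere dense set.*

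THEOREM 2.2 (CHEN ET AL. [2012]). *With at least two actions, a scoring rule that makes the expert recommend a preferred decision exists if and only if the utility function $u$ is convexible, that is, some convex $f$ satisfies $f(y)<f(z)$ whenever $u(y)<u(z)$.*

Oesterheld and Conitzer [2020] characterize the rules that elicit a recommendation for an expected utility maximizer, and determine what else those rules can elicit. Boeken et al. [2025] study such rules in causal models. For expected utility, a list of length one already identifies a best action.

Hudson [2025] handles general preferences, with deterministic decisions or partial randomization, by having two or more equally informed experts compete. We have a single expert, whose claims can be compared only with the outcome.

Elicitation complexity [Frongillo and Kash 2021b] asks a question in the same spirit as ours. It counts the numbers an expert must report about one distribution. We allow arbitrary reports and count the distributions that must be observable.

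Finally, the question of when a quasiconvex function has a convex increasing transformation goes back to de Finetti [1949], Fenchel [1953] and Kannai [1977]. Exponential transformations [Avriel 1972] and the obstruction posed by flat, nonparallel indifference curves come from this literature. That work seeks one convex function for the whole domain. We show that a shortlist can combine infinitely many convex functions, each valid on part of the domain, while testing boundedly many actions.

## 3. A FRAMEWORK FOR SHORTLISTS

In this section we define shortlists, show that one number governs their length, and state our characterization.

### 3.1. Right-Action Pairs

There is a set $\mathcal A$ of $n$ actions and a set $\mathcal O$ of $m\ge2$ outcomes. Let $\mathcal X=\Delta(\mathcal O)$ be the set of lotteries. The expert's beliefs are a matrix $Q\in\mathcal P=\mathcal X^n$, whose row $Q_a$ is the lottery resulting from action $a$. The decision maker has a utility function $u:\mathcal X\to\mathbb R$, and we write $y\prec z$ when $u(y)<u(z)$. An action, or its row, is *best* if it maximizes $u(Q_a)$. Topological terms for lotteries are relative to $\mathcal X$.

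After a report $P\in\mathcal P$, the decision maker draws $a$ from a distribution $d(P)$, observes $o$, and pays $s_{a,o}(P)$. The expert maximizes

$$v(Q,P)=\sum_{a,o}d_a(P)\,Q_{a,o}\,s_{a,o}(P).$$

Fix $\epsilon\in(0,1/2)$.

*Definition 3.1 (Right-Action Pair).* A pair $(d,s)$ is a right-action pair for $u$ if, for every $Q$, the report $Q$ maximizes $v(Q,\cdot)$, and every maximizer $P$ has $d_a(P)\ge1-\epsilon$ for some action $a$ that is best under $Q$. The support of $d(P)$ is the *shortlist*, and the *length* of the pair is the largest size of a shortlist. We write $k_n(u)$ for the least length of a right-action pair.

Two conventions differ from those of Chen et al. First, we compare single actions rather than their mixtures, which makes no difference when $u$ is quasiconvex. Second, scores are real numbers, whereas Chen et al. allow $-\infty$ for an outcome reported to be impossible. This matters at the boundary of the simplex, where a convex function may have no subgradient.

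It is easier to work with menus. A *contract* $(\mathcal T,a,\ell)$ consists of a list $\mathcal T\subseteq\mathcal A$, a recommendation $a\in\mathcal T$, and an affine function $\ell$ on $\mathcal P$ that depends only on the rows in $\mathcal T$. A menu of contracts is *correct* if, for each $Q$, some contract maximizes $\ell(Q)$ and every maximizing contract recommends a best action.

PROPOSITION 3.2. *A right-action pair of length at most $k$ exists if and only if there is a correct menu with lists of size at most $k$.*

PROOF. Given a pair, form a contract for each $P$ from the shortlist, the most likely action and $v(\cdot,P)$.

Given a menu, assign to each $P$ a contract that is optimal at $P$. Rows sum to one, so we can write $\ell(Q)=\sum_{b\in\mathcal T}c_b\cdot Q_b$. Let $d(P)$ put mass $1-\epsilon$ on $a$ and spread the remainder uniformly over $\mathcal T$. Set $s_{b,o}(P)=c_{b,o}/d_b(P)$ for $b\in\mathcal T$, and zero otherwise. Then $v(Q,P)=\ell(Q)$. So the report $Q$ is optimal, and the contract of any optimal report is optimal at $Q$. □

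In particular $k_n(u)$ does not depend on $\epsilon$. If the functions $\ell$ are uniformly bounded, the scores can be taken bounded too.

### 3.2. The Shortlist Number

THEOREM 3.3 (SHORTLIST NUMBER). *For every utility function $u$ there is a number $\kappa(u)\in\{1,2,\dots,\infty\}$ such that $k_n(u)=\min(n,\kappa(u))$ for all $n$.*

PROOF. Listing every action and using $\ell(Q)=\sum_b(2P_b\cdot Q_b-|P_b|^2)$ reveals all of $Q$, so $k_n\le n$.

For a map $\pi$ from one action set to another, let $Q^\pi$ have rows $Q^\pi_b=Q_{\pi(b)}$. A contract $(\mathcal T,a,\ell)$ for the first set has an image $(\pi(\mathcal T),\pi(a),Q\mapsto\ell(Q^\pi))$ for the second. The image of a correct menu under a fixed surjection is correct, so $k_n$ is nondecreasing.

Now suppose $k_n<n$, and take a correct menu of length $k_n$. For a larger action set, offer the images of its contracts under *all* maps $\pi$. There are finitely many maps, so an optimum exists. Suppose the image of $(\mathcal T,a,\ell)$ under $\pi$ is optimal at $Q$. Choose $b\notin\mathcal T$, and obtain $\pi'$ by redirecting $b$ to a best action. Since $\ell(Q^{\pi'})=\ell(Q^\pi)$, the original contract is optimal at $Q^{\pi'}$. Hence $u(Q_{\pi(a)})\ge u(Q_{\pi'(b)})$, and the new menu is correct.

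Thus $k_n$ is constant once it falls below $n$, and $\kappa=\sup_nk_n$ has the required property. □

### 3.3. Separated and Supported Lotteries

For $C>0$ let $E_C(\delta)=(e^{C\delta}-1)/C$. This is increasing in $\delta$ and nondecreasing in $C$.

*Definition 3.4 (Separated and Supported).* A lottery $z$ is *separated* if some affine function $\lambda$, called a *separator*, has $\lambda(z)=0$ and $\lambda(y)<0$ for all $y\prec z$. It is *supported* if a separator and some $C>0$ satisfy

$$\lambda(x)\le E_C\big(u(x)-u(z)\big),\quad\forall x\in\mathcal X. \tag{1}$$

So $z$ is supported when $e^{Cu}$ has a subgradient at $z$, for a constant $C$ that may depend on $z$. The following test is convenient (the proof is in the appendix).

LEMMA 3.5. *Let $u$ be continuous and let $\lambda$ be a separator at $z$. Suppose there are $c,\delta_0>0$ such that $\lambda(x)\le\delta+c\delta^2$ whenever $\delta=u(x)-u(z)$ lies in $[-\delta_0,\delta_0]$. Then $z$ is supported.*

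*Definition 3.6 (Tame).* Fix an o-minimal expansion of the real field with exponentiation. A set or function is tame if it is definable in that structure.

Such structures exist [Wilkie 1996]. Tame functions include the semialgebraic ones, and everything built from them in finitely many steps by arithmetic, exponentials, logarithms, suprema and case distinctions. We use four standard facts [van den Dries 1998; van den Dries and Miller 1996].

- **(T1)** A set defined by a first-order formula from tame objects is tame. A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A tame family of nonempty sets has a tame selection.
- **(T3)** A tame function on an interval is $C^2$ outside a finite set.
- **(T4)** For a tame map on a nonempty tame set $\mathcal B$, the closure of its set of discontinuities has smaller dimension than $\mathcal B$. It is empty if $\dim\mathcal B=0$.

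THEOREM 3.7 (SHORTLIST CHARACTERIZATION). *For a continuous tame utility function $u$ on lotteries over $m$ outcomes, the following are equivalent.*

*(i) $\kappa(u)<\infty$.*

*(ii) Every lottery is separated, and the unsupported lotteries lie in finitely many indifference classes.*

*(iii) $\kappa(u)\le m$.*

*When they hold, there is for every $n$ a right-action pair of length at most $m$ with bounded scores.*

Section 4 shows that (i) implies (ii). Section 5 shows that (ii) implies (iii) with bounded scores. The remaining implication is immediate.

## 4. NECESSARY CONDITIONS FOR SHORT LISTS

Throughout this section we suppose $\kappa(u)=k<\infty$, and fix a correct menu of length $k$ for $n=k+1$ actions.

### 4.1. The Value of a Set of Lotteries

Let $g(Q)$ be the expert's optimal expected score. For a finite set $\mathcal Y$ of lotteries, define

$$G(\mathcal Y)=\max_{Q\in\mathcal Y^n}g(Q),\qquad G(\emptyset)=-\infty .$$

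This is nondecreasing under inclusion. Call $y\in\mathcal Y$ *essential* in $\mathcal Y$ if $G(\mathcal Y\setminus\{y\})<G(\mathcal Y)$. These are analogous to the extreme constraints of an LP-type problem [Sharir and Welzl 1992].

LEMMA 4.1. *(a) The function $(y_1,\dots,y_r)\mapsto G(\{y_1,\dots,y_r\})$ is continuous and convex, and has a subgradient everywhere.*

*(b) A set has at most $k$ essential members.*

*(c) If $y\prec z$ for all $y\in\mathcal Y$, then $z$ is essential in $\mathcal Y\cup\{z\}$.*

PROOF. The function in (a) is an attained maximum of affine functions. It is therefore convex, lower semicontinuous and subdifferentiable. A finite convex function on a polytope is also upper semicontinuous [Rockafellar 1970, Theorem 10.2].

For (b) and (c) we may assume $\mathcal Y\ne\emptyset$. Take a matrix $Q\in\mathcal Y^n$ and a contract attaining $G(\mathcal Y)$. Replacing every unlisted row by a listed one preserves the contract's value, so only the listed rows can be essential. This proves (b).

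Replacing an unlisted row by $z$ also preserves the contract's value. But the contract no longer recommends a best action, so another contract must pay strictly more. This proves (c). □

COROLLARY 4.2 (QUASICONVEXITY IS NECESSARY). *If $\kappa(u)<\infty$, then $u$ is quasiconvex.*

PROOF. The convex function $x\mapsto G(\{y,y',x\})$ equals $G(\{y,y'\})$ at both $y$ and $y'$, so it is no larger between them. By Lemma 4.1(c), no mixture of $y$ and $y'$ is preferred to both. □

A decision maker who ever prefers a mixture to both of its ingredients must therefore list every action at some report.

### 4.2. Helpers

We say that $z$ *has $j$ helpers* if there is a set $\mathcal W$ of $j$ lotteries, each worse than $z$ and each essential in $\mathcal W\cup\{z\}$. Every lottery has zero helpers in this sense. By Lemma 4.1(b) and (c), no lottery has $k$ or more.

The next lemma says that a local failure of convexibility costs one more place on the list.

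LEMMA 4.3 (HELPER LEMMA). *Let $u$ be continuous and let $z_0$ have $j$ helpers. There are an open neighborhood $\mathcal N$ of $z_0$ and a continuous convex function $f$ on $\mathcal X$, with a subgradient everywhere, such that each $z\in\mathcal N$ either has $j+1$ helpers or satisfies*

$$f(y)<f(z),\quad\forall y\in\mathcal N\text{ with }y\prec z. \tag{2}$$

PROOF. Let $\mathcal W$ be the helpers of $z_0$ and put $f(x)=G(\mathcal W\cup\{x\})$. By continuity of $u$ and $G$, we can choose $\mathcal N$ with two properties. Its members are preferred to all members of $\mathcal W$, and every member of $\mathcal W$ is essential in $\mathcal W\cup\{y,z\}$ for all $y,z\in\mathcal N$.

Suppose $y\prec z$ lie in $\mathcal N$ and $f(y)\ge f(z)$. Lemma 4.1(c) gives

$$G(\mathcal W\cup\{y,z\})>G(\mathcal W\cup\{y\})\ge G(\mathcal W\cup\{z\}).$$

So $y$ is essential too, and $\mathcal W\cup\{y\}$ is a set of helpers for $z$. □

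PROPOSITION 4.4. *If $u$ is continuous and $\kappa(u)<\infty$, every lottery is separated.*

PROOF. Apply Lemma 4.3 at $z$ with its largest number of helpers, so that (2) holds at $z$. A subgradient of $f$ gives a *local separator*: an affine function that vanishes at $z$ and is negative at all nearby $y\prec z$.

Fix $z$ and let $\mathcal V=\{y:y\prec z\}$, which is open and convex. If $z\notin\overline{\mathcal V}$, ordinary strict separation suffices, so assume $z\in\overline{\mathcal V}$.

Any $z'\in\overline{\mathcal V}\setminus\mathcal V$ has $u(z')=u(z)$, and we claim that its local separator $\lambda'$ is nonpositive on $\overline{\mathcal V}$. Take $y\in\mathcal V$ and a sequence $w_i\in\mathcal V$ converging to $z'$. For small $\eta>0$ and large $i$, the point $(1-\eta)w_i+\eta y$ lies in $\mathcal V$ and near $z'$, so $\lambda'$ is negative there. In the limit, $\lambda'(y)\le0$.

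Now take $y\in\mathcal V$, and let $z'$ be the first point outside $\mathcal V$ on the segment from $y$ to $z$. The points just before $z'$ are in $\mathcal V$, so $\lambda'(y)<0$. If $z'\ne z$, this forces $\lambda'(z)>0$, contrary to the claim. Hence $z'=z$, and the local separator at $z$ is negative at $y$. □

PROPOSITION 4.5. *If $u$ is continuous and tame and $\kappa(u)<\infty$, the unsupported lotteries lie in finitely many indifference classes.*

PROOF. Suppose not. By (T1)–(T3) there is a $C^2$ curve $z(t)$ of unsupported lotteries, defined on an open interval, with $u(z(t))=t$. We may assume that it lies in the relative interior of one face of $\mathcal X$.

Apply Lemma 4.3 at a point of the curve with the largest number of helpers found on the curve. Restrict the curve to a small open interval about that point, so that it lies in $\mathcal N$ and (2) holds along it. Then $\phi(t)=f(z(t))$ is continuous and strictly increasing, and

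$$f(x)\le\phi(t),\quad\forall x\in\mathcal N\text{ with }u(x)\le t. \tag{3}$$

Restricted to the face, $f$ is Lipschitz near this arc and has bounded subgradients on it. Since the curve is $C^2$, the function $\phi$ is Lipschitz and satisfies
$$\phi(t')\ge\phi(t)+b_t(t'-t)-c(t'-t)^2$$
for some numbers $b_t$ and a fixed $c$. Thus $\phi(t)+ct^2$ is convex, and $\phi$ has a second-order Taylor expansion almost everywhere. Being Lipschitz and strictly increasing, $\phi$ has positive derivative on a set of positive measure.

Fix $t$ with both properties. Let $f^\star$ be a subgradient of $f$ on $\mathcal X$ at $z(t)$, and put $\lambda(x)=f^\star\cdot(x-z(t))/\phi'(t)$. By (3), as $\delta\to0$ from either side,

$$\lambda(x)\le\delta+O(\delta^2)\quad\text{uniformly over }x\in\mathcal N\text{ with }u(x)\le t+\delta. \tag{4}$$

The $C^2$ function $\delta\mapsto\lambda(z(t+\delta))$ vanishes at zero and obeys (4), so it equals $\delta+O(\delta^2)$.

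We next remove the restriction to $\mathcal N$. Fix $\eta>0$ such that $x'=(1-\eta)z(t+\delta)+\eta x$ lies in $\mathcal N$ for all $x\in\mathcal X$ and all small $\delta$. If $u(x)\le t+\delta$, quasiconvexity gives $u(x')\le t+\delta$. Therefore

$$\eta\lambda(x)=\lambda(x')-(1-\eta)\lambda(z(t+\delta))\le\eta\delta+O(\delta^2),$$

and (4) holds over all of $\mathcal X$. Taking $\delta$ small and negative shows that $\lambda$ is a separator. By Lemma 3.5, $z(t)$ is supported, a contradiction. □

## 5. CONSTRUCTING SHORT LISTS

Condition (ii) provides a suitable function at each lottery, but these functions may degenerate as the lottery varies. We first sort lotteries by how degenerate they are, and then spend one place on the list for each degree.

### 5.1. Ladders

*Definition 5.1 (Ladder).* A Lipschitz convex function $f$ on $\mathcal X$ *ranks* a set $\mathcal K$ if $f(y)<f(z)$ whenever $z\in\mathcal K$, $y\in\mathcal X$ and $y\prec z$. A ladder of height $k$ is a chain of closed sets
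$$\emptyset=\mathcal B_0\subseteq\mathcal B_1\subseteq\dots\subseteq\mathcal B_k=\mathcal X$$
such that every compact subset of each $\mathcal B_j\setminus\mathcal B_{j-1}$ is ranked by some function.

PROPOSITION 5.2. *A continuous tame $u$ satisfying condition (ii) of Theorem 3.7 has a ladder of height $m$.*

PROOF. Let $\mathcal L$ be the finite set of utilities of unsupported lotteries. When $u(z)\notin\mathcal L$, choose $\lambda_z$ and $C_z$ satisfying (1). Otherwise choose a separator $\lambda_z$ and set $C_z=1$. By (T2) we can make the map

$$z\mapsto\big(\lambda_z,\ C_z,\ \mathbf 1[u(z)\in\mathcal L]\big)$$

tame. Put $\mathcal B_m=\mathcal X$, and let $\mathcal B_{j-1}$ be the closure of the set of discontinuities of this map restricted to $\mathcal B_j$. Since $\dim\mathcal X=m-1$, (T4) gives $\mathcal B_0=\emptyset$.

Let $\mathcal K\subseteq\mathcal B_j\setminus\mathcal B_{j-1}$ be compact. Split it according to which point of $\mathcal L$, or which component of $\mathbb R\setminus\mathcal L$, contains $u(z)$. There are finitely many pieces, and they are compact because the indicator is continuous on $\mathcal K$.

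A piece with utility $t\in\mathcal L$ is ranked by $\max_z\lambda_z$, where $z$ runs over the piece. Indeed, the maximum is attained, so it is negative where $u<t$, and it is nonnegative on the piece.

For any other piece, let $C$ be the largest $C_z$ on it. The function $\max_ze^{Cu(z)}(1+C\lambda_z)$ is at most $e^{Cu}$ by (1), with equality on the piece, so it ranks the piece. Both kinds of function are Lipschitz by compactness.

We join the pieces in increasing order of utility. Suppose $f'$ ranks $\mathcal K'$ and $f''$ ranks $\mathcal K''$, where both sets are compact and $t=\max_{\mathcal K'}u<\min_{\mathcal K''}u$. Choose $\theta$ with
$$\max_{u(x)\le t}f''(x)<\theta<\min_{\mathcal K''}f''.$$
For large $M$, the function $\max\{f',M(f''-\theta)\}$ equals $f'$ where $u\le t$ and exceeds $\max_{\mathcal X}f'$ on $\mathcal K''$. It therefore ranks $\mathcal K'\cup\mathcal K''$. □

### 5.2. From Ladders to Right-Action Pairs

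The next theorem completes the proof of Theorem 3.7. It does not use tameness.

THEOREM 5.3 (LADDER CONSTRUCTION). *If $u$ is continuous and has a ladder of height $k$, then for every $n$ it has a right-action pair of length at most $k$ with bounded scores.*

PROOF. Let $U(Q)=\max_au(Q_a)$, and let $\mathcal P_j$ be the compact set of matrices with a best row in $\mathcal B_j$. For a vector $\sigma$ of any length, put $q(\sigma)=\sum_l(1+\sigma_l)^2$. We define $k$ statistics of the beliefs, show that they locate a best action, and then elicit them.

*Step 1: the statistics.* We construct continuous functions $S_1,\dots,S_k:\mathcal P\to[0,\infty)$ in turn. Suppose $S_{<j}=(S_1,\dots,S_{j-1})$ is defined. For $j=1$ it takes values in the single point $\mathbb R^0$.

Call a rational triple $(\sigma,r,t)$, with $\sigma\in\mathbb Q^{j-1}$ and $r>0$, *safe* if no $Q\in\mathcal P_{j-1}$ satisfies

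$$|S_{<j}(Q)-\sigma|\le2r\quad\text{and}\quad U(Q)\ge t. \tag{5}$$

Enumerate the safe triples as $(\sigma^i,r_i,t_i)$ for $i\ge1$, suppressing their dependence on $j$. Let $\mathcal K_i$ be the set of lotteries in $\mathcal B_j$ that are best rows of some matrix satisfying (5) for triple $i$. This set is compact, and it misses $\mathcal B_{j-1}$ by safety. So some $f_i$ ranks it.

Subtract from $f_i$ its maximum over $\{u\le t_i\}$. If that set is empty, instead add a constant that makes $f_i$ positive. Then scale $f_i$ so that it is 1-Lipschitz and $|f_i|\le1$. We now have

$$f_i\le0\text{ on }\{u\le t_i\},\qquad f_i>0\text{ on }\mathcal K_i\cap\{u>t_i\}. \tag{6}$$

Choose a smooth $\chi_i:\mathbb R^{j-1}\to[0,1]$ that is zero within distance $r_i$ of $\sigma^i$ and one beyond distance $2r_i$. Choose $\omega_i\in(0,2^{-i}]$ so that the gradient and Hessian of $\omega_i\chi_i$ have norm at most one. Add an index $0$ with $f_0=\chi_0=0$ and $\omega_0=1$. Define

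$$h_j(Q;i,a)=\omega_i\big(f_i(Q_a)-\chi_i(S_{<j}(Q))\big),$$

$$H_j(Q)=\max_{i\ge0,\ a\in\mathcal A}h_j(Q;i,a),\qquad S_j=q(S_{<j})+H_j .$$

The terms tend to zero uniformly as $i\to\infty$, and index $0$ gives zero. So the maximum is attained, and $H_j$ is continuous and nonnegative.

*Step 2: the statistics locate a best action.* We prove the following by induction on $j$.

> For each $P\in\mathcal P_j$ there is an $l\le j$ such that, whenever $S_{\le j}(Q)=S_{\le j}(P)$, every maximizer $(i,a)$ of $h_l(Q;\cdot,\cdot)$ has $u(Q_a)\ge U(P)$.

This is vacuous for $j=0$. Let $P\in\mathcal P_j$ and $\sigma=S_{<j}(P)$. If some $P'\in\mathcal P_{j-1}$ has $S_{<j}(P')=\sigma$ and $U(P')\ge U(P)$, we use the $l$ belonging to $P'$.

Otherwise we take $l=j$. Let $z\in\mathcal B_j$ be a best row of $P$. By compactness of $\mathcal P_{j-1}$, some safe triple $i'$ has $|\sigma-\sigma^{i'}|<r_{i'}$ and $t_{i'}<U(P)$. Then $z\in\mathcal K_{i'}$, so $f_{i'}(z)>0$, while $\chi_{i'}(\sigma)=0$. Hence $H_j(P)>0$.

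Now let $Q$ and $(i,a)$ be as in the claim. We have $h_j(Q;i,a)=H_j(P)>0$, so $i\ge1$ and
$$1\ge f_i(Q_a)>\chi_i(\sigma)\ge0.$$
It follows that $|\sigma-\sigma^i|\le2r_i$ and, by (6), that $u(Q_a)>t_i$. Suppose $u(Q_a)<U(P)$. Then $P$ satisfies (5) for triple $i$, so $z\in\mathcal K_i$ and $f_i(z)>f_i(Q_a)$. This gives $H_j(P)>H_j(Q)$, a contradiction.

*Step 3: the contracts.* Fix a report $P$. For each $j$, choose a maximizer $(i_j,a_j)$ of $h_j(P;\cdot,\cdot)$ and, using the objects of stage $j$, set
$$F_j=\omega_{i_j}f_{i_j},\qquad\psi_j=q-\omega_{i_j}\chi_{i_j}.$$
The function $\psi_j$ is convex, and its partial derivatives are at least one on the nonnegative orthant.

Let $\hat F_j$ be a 1-Lipschitz affine function supporting $F_j$ at $P_{a_j}$. Let $\hat\psi_j$ be the tangent to $\psi_j$ at $S_{<j}(P)$, and let $\hat q$ be the tangent to $q$ at $S(P)\in\mathbb R^k$. Define

$$L_j(Q)=\hat F_j(Q_{a_j})+\hat\psi_j(L_{<j}(Q)),\qquad\ell_P(Q)=\hat q(L(Q)).$$

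The function $\ell_P$ is affine and depends only on rows $a_1,\dots,a_k$. It is bounded uniformly in $P$ because $S$ is bounded. The contract for $P$ lists these actions and pays $\ell_P$. It recommends $a_l$, where $l$ is given by Step 2 for $P\in\mathcal P_k=\mathcal P$.

Since the $\hat\psi_j$ are increasing in each coordinate, induction gives

$$L_j(Q)\le F_j(Q_{a_j})+\psi_j(S_{<j}(Q))\le S_j(Q), \tag{7}$$

with equality at $Q=P$. Consequently

$$\ell_P(Q)\le\hat q(S(Q))=q(S(Q))-|S(Q)-S(P)|^2\le q(S(Q))=\ell_Q(Q).$$

So the contract for $Q$ is optimal at $Q$. If the contract for $P$ is also optimal, then $S(P)=S(Q)$. Since $\hat q$ has positive slopes, both inequalities in (7) are then equalities for every $j$. Thus each $(i_j,a_j)$ maximizes $h_j(Q;\cdot,\cdot)$.

Step 2 now gives $u(Q_{a_l})\ge U(P)$. Applied with $P$ and $Q$ exchanged, it gives $U(P)\ge U(Q)$. The recommended action is therefore best, and Proposition 3.2 supplies the pair. □

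Informally, each answer either settles the matter or shows that the best lottery is some distance from the part of the ladder already examined. That distance tells the decision maker which convex function to use for her next question.

## 6. SHORTLIST NUMBERS OF PARTICULAR PREFERENCES

### 6.1. Cost-Effectiveness

Suppose outcome $o$ has benefit $b_o$ and cost $c_o>0$, and the decision maker maximizes expected benefit per unit of expected cost. These preferences are smooth and quasiconvex, yet shortlists do not help.

PROPOSITION 6.1 (RATIOS REQUIRE EVERY ACTION). *If $b$, $c$ and the all-ones vector $\mathbf 1$ are linearly independent, then $u(x)=(b\cdot x)/(c\cdot x)$ has $\kappa(u)=\infty$.*

PROOF. Suppose an interior lottery $z$ is supported by $\lambda$, and let $t=u(z)$. Choose $e$ with $\mathbf 1\cdot e=(b-tc)\cdot e=0$ and $c\cdot e\ne0$. For small $\tau$ of either sign, $u(z+\tau e)=t$. By (1), $\lambda$ is nonpositive at these points, so it vanishes there. Equality thus holds in (1) at all of them, and they share the same derivative of $u$ along $\mathcal X$.

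But that derivative is $(b-tc)/(c\cdot x)$, whose numerator is nonzero along $\mathcal X$ and whose denominator varies with $\tau$. So no interior lottery is supported. Since $u$ takes infinitely many values in the interior, Proposition 4.5 applies. □

Allowing scores of $-\infty$ for outcomes reported to be impossible does not change this conclusion. Restrict beliefs and reports to a full-dimensional simplex in the interior of $\mathcal X$. There the relevant scores are finite, and $u$ has the same form in barycentric coordinates.

### 6.2. Quantiles and Grades

PROPOSITION 6.2. *Let $u$ take values in $\{0,\dots,N\}$, where $N\ge1$, and suppose $\{u\ge i\}=\{\lambda_i>0\}$ for affine functions $\lambda_1,\dots,\lambda_N$. If some lottery $w$ with $u(w)=0$ lies in the closure of every class $\{u=i\}$, then $\kappa(u)=N$.*

PROOF. Let the expert name an action $a_i$ and a number $\xi_i$ for each $i$, and pay
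$$\sum_ie^{\xi_i}\big(1+\lambda_i(Q_{a_i})-\xi_i\big).$$
The optimal choices are those with $\xi_i=\lambda_i(Q_{a_i})=\max_a\lambda_i(Q_a)$. Recommend $a_i$ for the largest $i$ with $\xi_i>0$, or $a_1$ if there is none. This menu is correct, so $\kappa\le N$.

For the lower bound, we choose $y_1,y_2,\dots$ with $u(y_i)=i$ so that $y_1,\dots,y_i$ are all essential in $\{w,y_1,\dots,y_i\}$. If $y_{i+1}$ is close enough to $w$, the earlier lotteries remain essential by continuity of $G$. The new one is essential by Lemma 4.1(c). Lemma 4.1(b) now gives $\kappa\ge N$. □

COROLLARY 6.3 (QUANTILES). *With $m$ ordered outcomes and $\alpha\in(0,1)$, the quantile $\min\{o:x_1+\dots+x_o\ge\alpha\}$ has shortlist number $m-1$.*

PROOF. Subtract one from the quantile and take $\lambda_i=\alpha-x_1-\dots-x_i$ and $w=(\alpha,0,\dots,0,1-\alpha)$. Moving any small mass in $w$ from outcome $1$ to outcome $i+1$ gives utility $i$. □

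Proposition 6.2 also shows that Theorem 3.7 needs continuity. With three outcomes, take the rounded conditional probability $u(x)=\lceil Nx_3/(x_2+x_3)\rceil$, defined to be zero at $w=(1,0,0)$. Here $\lambda_i=Nx_3-(i-1)(x_2+x_3)$. This tame function has $\kappa=N$, which can be arbitrarily large.

### 6.3. The Bound is Tight

PROPOSITION 6.4. *For $m\ge2$ and $j\in\{1,2\}$, let*

$$\rho_j(x)=\frac{x_j+\sum_{o\ge3}x_o^3}{1+\sum_{o\ge3}x_o}.$$

*The continuous semialgebraic function $u=\max\{\rho_1-\tfrac23,\ (\rho_2-\tfrac23)^3\}$ has $\kappa(u)=m$.*

The proof is in the appendix. The mismatch between the two branches forces one helper, and each outcome beyond the second forces another.

## 7. CONCLUSION

We showed that one number describes how many actions a decision maker must risk to obtain a preferred action from a single expert. For continuous tame preferences it is either infinite or at most the number of outcomes, and a pointwise condition tells us which. A decision maker whose preferences are not convexible may therefore still be able to rule out nearly all of her actions.

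Several questions remain. We have no general formula for $\kappa$ within the range $1,\dots,m$, and we have not determined whether the bound $m$ holds for continuous preferences that are not tame. Our construction also relies on small weights, so the expert's loss from a wrong recommendation, though positive, can be very small. It would be useful to know how much a longer list can strengthen these incentives.

## REFERENCES

AVRIEL, M. 1972. r-convex functions. *Mathematical Programming 2*, 309–323.

BOEKEN, P., ZOETER, O., AND MOOIJ, J. M. 2025. Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. arXiv:2510.21335.

CHEN, Y. AND KASH, I. A. 2011. Information elicitation for decision making. In *Proceedings of AAMAS*.

CHEN, Y., KASH, I. A., RUBERRY, M., AND SHNAYDER, V. 2012. Eliciting predictions for discrete decision making. Manuscript. A later version appeared as Eliciting predictions and recommendations for decision making, *ACM Transactions on Economics and Computation 2*, 2 (2014), Article 6.

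DE FINETTI, B. 1949. Sulle stratificazioni convesse. *Annali di Matematica Pura ed Applicata 30*, 173–183.

FENCHEL, W. 1953. *Convex Cones, Sets, and Functions*. Lecture notes, Princeton University.

FRONGILLO, R. AND KASH, I. A. 2021a. General truthfulness characterizations via convex analysis. *Games and Economic Behavior 130*. arXiv:1211.3043.

FRONGILLO, R. AND KASH, I. A. 2021b. Elicitation complexity of statistical properties. *Biometrika 108*. arXiv:1506.07212.

HUDSON, R. 2025. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732.

KANNAI, Y. 1977. Concavifiability and constructions of concave utility functions. *Journal of Mathematical Economics 4*, 1–56.

OESTERHELD, C. AND CONITZER, V. 2020. Decision scoring rules. In *Proceedings of WINE*.

OTHMAN, A. AND SANDHOLM, T. 2010. Decision rules and decision markets. In *Proceedings of AAMAS*. 625–632.

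ROCKAFELLAR, R. T. 1970. *Convex Analysis*. Princeton University Press.

SHARIR, M. AND WELZL, E. 1992. A combinatorial bound for linear programming and related problems. In *Proceedings of STACS*.

VAN DEN DRIES, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

VAN DEN DRIES, L. AND MILLER, C. 1996. Geometric categories and o-minimal structures. *Duke Mathematical Journal 84*, 497–540.

WILKIE, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society 9*, 1051–1094.

## Appendix

### A.1. Proof of Lemma 3.5

Since $E_C(\delta)=\delta+C\delta^2/2+O(\delta^3)$, we can shrink $\delta_0$ until $\delta+c\delta^2\le E_{2c+2}(\delta)$ on $[-\delta_0,\delta_0]$. On the compact set where $u(x)-u(z)\le-\delta_0$, we have $\lambda\le-\eta$ for some $\eta>0$.

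Choose $C\ge\max(2c+2,1/\eta)$ with $E_C(\delta_0)\ge\max_{\mathcal X}\lambda$. Because $E_C>-1/C$, inequality (1) holds in each of the ranges $\delta\le-\delta_0$, $|\delta|\le\delta_0$ and $\delta\ge\delta_0$. □

### A.2. Proof of Proposition 6.4

*Upper bound.* We first show that every $z$ is supported for $\rho=\rho_j$. Write $\rho=A/D$ as in its definition, so that $1\le D\le2$. Put $t=\rho(z)$ and $\delta=\rho(x)-t$, so that $|\delta|\le1$. Let $\lambda_0$ be the tangent to $A-tD$ at $z$. The identity $A(x)-tD(x)=\delta D(x)$ reads

$$\lambda_0(x)+\sum_{o\ge3}(x_o-z_o)^2(x_o+2z_o)=\delta D(z)+\sum_{o\ge3}\delta(x_o-z_o).$$

If $z_o>0$, then $\delta(x_o-z_o)\le2z_o(x_o-z_o)^2+\delta^2/(8z_o)$. If $z_o=0$, then $\delta x_o\le x_o$. Hence

$$\lambda(x)=\frac1{D(z)}\Big(\lambda_0(x)-\sum_{o\ge3:\ z_o=0}x_o\Big)$$

is at most $\delta+c\delta^2$ for a constant $c$ depending on $z$. It is a separator, because $\lambda(z)=0$ and $\lambda_0(x)\le\delta D(x)$. By Lemma 3.5, $z$ is supported.

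The function $(\rho_2-\frac23)^3$ has the same separators as $\rho_2$. The cube root is smooth with positive derivative away from zero. So, after rescaling $\lambda$, Lemma 3.5 shows that $z$ is supported for this function unless its value at $z$ is zero.

Finally, a separator or support for the branch attaining the maximum at $z$ also serves for $u$. Thus every lottery is separated, and all those with $u\ne0$ are supported. Theorem 3.7 gives $\kappa\le m$.

*Lower bound.* It suffices to find a lottery with $m-1$ helpers.

On the edge $x_1+x_2=1$, let $z(\tau)$ have $x_1=\frac23+\tau^3$ and let $z'(\tau)$ have $x_2=\frac23+\tau$. For small $|\tau|$ both have utility $\tau^3$, and only one branch of $u$ is active near each.

Suppose none of these points has one helper, and put $f(x)=G(\{x\})$. For any such point $z$ and any $y\prec z$, we get $f(y)<G(\{y,z\})=f(z)$. By continuity,
$$f(z(\tau))=f(z'(\tau)).$$
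The right side is convex and strictly increasing near zero, so its right derivative at zero is positive. The left side is $f(z(0))+O(|\tau|^3)$, since $f$ is Lipschitz along the edge near $z(0)$. This is a contradiction, so one of these points has one helper.

Choose an open neighborhood of that point on which $x_1,x_2>0$ and only one branch is active. The rest of the argument uses only the ordering there, so by symmetry we may assume that it is given by $\rho=\rho_1$. For $1\le j\le m-1$, let $\mathcal Z_j$ be the set of lotteries in this neighborhood with support $\{1,\dots,j+1\}$. We show by induction that some point of $\mathcal Z_j$ has $j$ helpers. The case $j=1$ is done.

Let $z_0\in\mathcal Z_j$ have $j<m-1$ helpers, and suppose that no point of $\mathcal Z_{j+1}$ has $j+1$. Lemma 4.3 gives a continuous convex $f$ satisfying (2) on $\mathcal Z_{j+1}\cap\mathcal N$. Starting from $z_0$, vary only $\xi=x_{j+2}$ and $\zeta=x_1$, with $x_2$ absorbing the change. In these coordinates $z_0=(0,\zeta_0)$ and

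$$\rho=\frac{\zeta+\xi^3+A_0}{D_0+\xi}$$

for constants $A_0\ge0$ and $D_0\ge1$. Take a rectangle $0<\xi<\eta$, $|\zeta-\zeta_0|<\eta$ inside $\mathcal Z_{j+1}\cap\mathcal N$.

Since $\partial\rho/\partial\zeta>0$, (2) and continuity give $f=\phi(\rho)$ on the rectangle, with $\phi$ strictly increasing on an open interval. As $\rho$ is affine in $\zeta$, the function $\phi$ is convex. So we can choose $\zeta_1$ with $|\zeta_1-\zeta_0|<\eta$ such that $\phi$ has a second-order expansion at $t=\rho(0,\zeta_1)$, and necessarily $\phi'(t)>0$.

For every small $\xi>0$, the rectangle contains a point $(\xi,\zeta)$ with $\rho=t$. Given $\beta>0$, consider the line $\big(\xi+\tau,\ \zeta+(t-3\xi^2+\beta)\tau\big)$ through it. Along this line

$$\rho-t=\frac{\beta\tau+3\xi\tau^2+\tau^3}{D_0+\xi+\tau},$$

so the coefficient of $\tau^2$ in the expansion of $f$ is

$$\frac{\phi'(t)\big(3\xi(D_0+\xi)-\beta\big)+\phi''(t)\beta^2/2}{(D_0+\xi)^2}.$$

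This is negative if we take first $\beta$ and then $\xi$ sufficiently small, which contradicts the convexity of $f$. The induction is complete. Some lottery therefore has $m-1$ helpers, and $\kappa\ge m$. □
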